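\documentclass[a4paper]{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{hyp}{Hypothesis}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\bpf}[1][]{\noindent{\sc Proof#1} : }
\newcommand{\epf}{\hfill$\square$\vspace{.4cm}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\x}{\mathcal{X}}
\newcommand{\y}{\mathcal{Y}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Online Learning with Operator-valued Kernels:\\ A Short Proof of the Cumulative Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cumulative error of ONORMA, the algorithm of Audiffren and Kadri for learning a vector-valued function online with an operator-valued kernel. We give a short, self-contained proof of their two bounds, with and without truncation, for Lipschitz losses and for least squares. Completing a square reduces all four cases to one inequality about running averages of points in a ball. The batch minimizer never enters the proof, and truncation needs no second telescoping argument. The constants are no larger than the original ones, and the truncated algorithm obeys the bound originally stated for the untruncated one.
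\end{abstract}

\section{Introduction}

We are concerned with learning a function $f:\x\to\y$, with values in a Hilbert space, from examples that arrive one at a time. Operator-valued kernels provide natural hypothesis spaces for this task \citep{Micchelli05}. \citet{AK13} adapted to these spaces the algorithm NORMA of \citet{Kivinen04}, under the name ONORMA. Their main result says that, on any sequence of $m$ examples, its average regularized error exceeds that of the best fixed function by $O(m^{-1/2})$. A companion theorem allows old examples to be discarded.

Their proof has two parts. Two propositions, one for Lipschitz losses and one for least squares, bound the coefficients, the iterates and the batch minimizer. The rest is referred to \citet{Kivinen04}, whose argument is the usual analysis of online gradient descent \citep{Zinkevich03,Hazan07}; see \citet{Orabona19} for a current account. This is the simplest route to the theorems that we know of in the literature. Discarded terms are usually handled by repeating that analysis with an error in the gradient \citep{Wang12,Koppel16}. More recent work on operator-valued kernels deals with random samples and proves bounds of another kind \citep{Griebel23,Yang25}.

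Our proof removes the loss and the kernel first, and only then sums over time. It draws on several known ideas. A regularized gradient step is an averaging step \citep{Lacoste12,Bach15}. Strongly convex losses can be replaced by quadratic ones \citep{Abernethy08}, and the sum of the observed gradients gives a lower bound on the batch optimum \citep{Kakade08}. A perturbed algorithm can be compared with a virtual sequence driven by the same gradients \citep{Mania17,Stich18}. Our one telescoping sum is the classical one of online gradient descent, written for squared distances. What we contribute is the way these are combined:
\begin{itemize}
\item we prove both theorems, for both kinds of loss, from two propositions of a few lines each, without appeal to any regret bound,
\item we dispense with the batch minimizer, whose role is taken by the mean of $m$ points in a ball,
\item we obtain the truncated case from the same inequality as the untruncated one, with a smaller constant than the original.
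\end{itemize}

\section{Overview of the problem}

This section fixes the notation and the quantity to be bounded.

\textbf{Notation.}
Let $\x$ be a set, $\y$ a Hilbert space of any dimension, and $\h\subset\y^\x$ a reproducing kernel Hilbert space. Scalars are real; in the complex case, take real parts of inner products. A norm without subscript is that of $\h$. We fix a loss $\ell:\y\times\y\to\R^+$, a parameter $\lambda>0$ and an arbitrary sequence of examples $(x_t,y_t)_{t\ge1}$. The instantaneous and the empirical regularized errors are
$$R_t(f)=R_{inst}(f,x_t,y_t)=\ell(f(x_t),y_t)+\frac\lambda2\|f\|^2,
\qquad R_{reg}(f,m)=\frac1m\sum_{t=1}^mR_t(f).$$

\begin{definition}
The reproducing kernel of $\h$ is the map $K$ from $\x\times\x$ to the bounded operators on $\y$ such that, for all $x\in\x$, $v\in\y$ and $f\in\h$,
$$K(\cdot,x)v\in\h\qquad\text{and}\qquad\langle f(x),v\rangle_\y=\langle f,K(\cdot,x)v\rangle_\h .$$
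\end{definition}

\noindent\textbf{Online learning.}
The learner holds a function $f_t$ after $t$ examples, so its prediction at time $t$ costs $R_t(f_{t-1})$. This is the indexing used in the problem description and the experiments of \citet{AK13}. Their theorems, however, are printed with $R_t(f_t)$. Since an update can overshoot, the second quantity may exceed the first. We prove the bounds for both.

\section{ONORMA}

Algorithm 1 performs a gradient step on $R_t$ with learning rate $\eta_t$. Where the loss is not differentiable, $\nabla_z\ell$ stands for any subgradient in the first variable.

\begin{center}
\begin{tabular}{l}
\hline\\[-0.9em]
\textbf{Algorithm 1}\ \ ONORMA \citep{AK13}\\
\hline\\[-0.6em]
\textbf{Initialization:} $f_0=0$\\[0.1cm]
\textbf{At time $t\ge1$:} receive $(x_t,y_t)$ and set\\[0.1cm]
\quad 1.\ \ $\alpha_{t,t}=-\eta_t\nabla_z\ell(f_{t-1}(x_t),y_t)$\\[0.1cm]
\quad 2.\ \ $\alpha_{i,t}=(1-\eta_t\lambda)\alpha_{i,t-1}$ for $1\le i<t$\\[0.1cm]
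\quad 3.\ \ (optional truncation) $\alpha_{i,t}=0$ for $1\le i\le t-s_t$\\[0.1cm]
\quad 4.\ \ $f_t=\sum_{i=1}^tK(\cdot,x_i)\alpha_{i,t}$\\[0.15cm]
\hline
\end{tabular}
\end{center}

\textbf{Cumulative Error Bound.}
The hypotheses are those of \citet{AK13}, with positive constants $\kappa$, $\sigma$ and $C_y$.

\begin{hyp}\label{h1}
$\|K(x,x)\|_{op}\le\kappa^2$ for all $x\in\x$.
\end{hyp}
\begin{hyp}\label{h2}
For each $y$, the function $\ell(\cdot,y)$ is convex and $\sigma$-Lipschitz.
\end{hyp}
\begin{hyp}\label{h3}
$\ell(z,y)=\frac12\|z-y\|_\y^2$, $\|y_t\|_\y\le C_y$ for all $t$, and $\lambda>2\kappa^2$.
\end{hyp}

From now on we assume Hypothesis \ref{h1} and one of the other two, and we take $\eta_t=\eta t^{-1/2}$ with $0<\eta\lambda<1$. We put $U=\kappa\sigma/\lambda$ under Hypothesis \ref{h2}, $U=C_y/\kappa$ under Hypothesis \ref{h3}, and
$$\alpha=2\lambda U^2\Big(2\eta\lambda+\frac1{\eta\lambda}\Big),\qquad\beta=\frac{U^2}{2\eta}.$$

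\begin{theorem}\label{t1}
Without truncation, for all $m\ge1$ and $g\in\h$,
$$\frac1m\sum_{t=1}^mR_t(f_{t-1})\le R_{reg}(g,m)+\frac{\alpha}{\sqrt m}.$$
The same holds with $f_t$ in place of $f_{t-1}$.
\end{theorem}

\begin{theorem}\label{t2}
Let $0<\ep<1/2$. There is an integer $t_0\ge1$, depending only on $\eta\lambda$ and $\ep$, such that truncation with
$$s_t=\min(t,t_0)+1_{t>t_0}\lfloor(t-t_0)^{1/2+\ep}\rfloor$$
gives, for all $m\ge1$ and $g\in\h$,
$$\frac1m\sum_{t=1}^mR_t(f_{t-1})\le R_{reg}(g,m)+\frac{\alpha}{\sqrt m}+\frac\beta m.$$
The same holds with $f_t$ in place of $f_{t-1}$.
\end{theorem}

Taking for $g$ the minimizer of $R_{reg}(\cdot,m)$ gives Theorems 1 and 2 of \citet{AK13}. Their first theorem has an additional term $\beta/m$, and their second has $10\eta\lambda$ in place of $2\eta\lambda$. Their $U$ equals ours under Hypothesis \ref{h2}, and is $\max(C_y/\kappa,2C_y/\lambda)$ under Hypothesis \ref{h3}.

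The proof rests on two propositions. The first is the only place where the hypotheses on the loss and the kernel are used, and the second is about arbitrary points of a ball. We write
$$B=\{f\in\h:\|f\|\le U\},\qquad a=\eta\lambda,\qquad a_t=\eta_t\lambda=a/\sqrt t\in(0,1).$$
For $f\in\h$, a \emph{target of $f$ at time $t$} is a function
$$h=-\frac1\lambda K(\cdot,x_t)v,\qquad\text{where } v=\nabla_z\ell(f(x_t),y_t).$$
Targets exist because $\ell(\cdot,y_t)$ is convex and continuous.

\begin{proposition}\label{p1}
If $f\in B$ and $h$ is a target of $f$ at time $t$, then $h\in B$ and, for all $g\in\h$,
\begin{equation}\label{square}
R_t(f)-R_t(g)\le\frac\lambda2\big(\|f-h\|^2-\|g-h\|^2\big).
\end{equation}
\end{proposition}

\bpf Since $\|K(\cdot,x)u\|^2=\langle K(x,x)u,u\rangle_\y$, the map $u\mapsto K(\cdot,x)u$ has norm at most $\kappa$, and so has its adjoint, the evaluation at $x$. Under Hypothesis \ref{h2}, $\|v\|_\y\le\sigma$. Under Hypothesis \ref{h3}, $\|v\|_\y=\|f(x_t)-y_t\|_\y\le2\kappa U$. In both cases $\|h\|\le\kappa\|v\|_\y/\lambda\le U$. Next, by convexity,
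$$\ell(f(x_t),y_t)-\ell(g(x_t),y_t)\le\langle v,f(x_t)-g(x_t)\rangle_\y=-\lambda\langle h,f-g\rangle_\h .$$
Adding $\frac\lambda2(\|f\|^2-\|g\|^2)$ to both sides gives \eqref{square}. \epf

\begin{proposition}\label{p2}
Let $h_1,h_2,\dots$ be any points of $B$, with running averages
\begin{equation}\label{avg}
p_0=0,\qquad p_t=(1-a_t)p_{t-1}+a_th_t .
\end{equation}
Then, for all $m\ge1$ and $g\in\h$,
\begin{equation}\label{main}
\sum_{t=1}^m\Big((1-a_t)\|p_{t-1}-h_t\|^2-\|g-h_t\|^2\Big)\le4U^2\Big(\frac1a-1\Big)\sqrt m .
\end{equation}
\end{proposition}

\bpf The left side is largest when $g$ is the mean of $h_1,\dots,h_m$, so we may assume $g\in B$. As $p_t\in B$, we then have $d_t:=\|p_t-g\|^2\le4U^2$. For any $g$, expanding the square gives
\begin{equation}\label{id}
\|p_t-g\|^2=(1-a_t)\|p_{t-1}-g\|^2+a_t\|g-h_t\|^2-a_t(1-a_t)\|p_{t-1}-h_t\|^2 .
\end{equation}
So, with $\delta_t=\sqrt t-\sqrt{t-1}$, the $t$-th term of \eqref{main} equals
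$$\frac{d_{t-1}-d_t}{a_t}-d_{t-1}
=\frac{\sqrt{t-1}\,d_{t-1}-\sqrt t\,d_t}{a}+\Big(\frac{\delta_t}a-1\Big)d_{t-1}.$$
The first part telescopes to $-\sqrt m\,d_m/a\le0$. The second is at most $4U^2(1/a-1)\delta_t$, because $\delta_t\le1$ and $a<1$, and the $\delta_t$ sum to $\sqrt m$. \epf

In what follows, $h_t$ is the target of $f_{t-1}$ at time $t$ given by the subgradient of step 1, so that $K(\cdot,x_t)\alpha_{t,t}=a_th_t$, and $p_t$ is defined from these targets by \eqref{avg}. We first bound the errors $R_t(f_{t-1})$.

\medskip
\bpf[ of Theorem \ref{t1}] Without truncation, $f_t=p_t$. By Proposition \ref{p1} and induction, all $f_t$ and $h_t$ lie in $B$. Adding $\sum_{t\le m}a_t\|p_{t-1}-h_t\|^2\le4U^2\cdot2a\sqrt m$ to \eqref{main} gives
\begin{equation}\label{regret}
\frac\lambda2\sum_{t=1}^m\big(\|p_{t-1}-h_t\|^2-\|g-h_t\|^2\big)\le\alpha\sqrt m .
\end{equation}
By \eqref{square}, the left side is at least $\sum_{t\le m}(R_t(f_{t-1})-R_t(g))$. \epf

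\textbf{Truncation.}
Inequality \eqref{regret} holds for any points $h_t$ of $B$, however they were produced. It is therefore enough to check that the truncated iterates stay in $B$ and close to $p_t$.

\medskip
\bpf[ of Theorem \ref{t2}] The function $u\mapsto u^{1/2+\ep}$ is subadditive. Hence, for any integer $t_0\ge1$, we have $s_{t+1}\le s_t+1$ and $s_t\ge t^{1/2+\ep}-1$. By the first inequality $k=t-s_t$ is nondecreasing in $t$, so the coefficients erased up to time $t$ are exactly those of index at most $k$.

Now $p_t$ is a convex combination of $0,h_1,\dots,h_t$, and $f_t$ is the same combination with $h_1,\dots,h_k$ replaced by $0$. So all $f_t$ and $h_t$ lie in $B$ as before, and
$$p_t-f_t=(1-a_{k+1})\cdots(1-a_t)\,p_k .$$
This vanishes for $t\le t_0$, where $k=0$. For $t>t_0$ its norm is at most $Ue^{-a_ts_t}\le Ue^{1-at^\ep}$. These bounds are summable, so we can choose $t_0$ with $\sum_{t>t_0}e^{1-at^\ep}\le1/12$. The squared distance to a point of $B$ is $4U$-Lipschitz on $B$. Thus, for any points $b_t\in B$,
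\begin{equation}\label{swap}
\frac\lambda2\sum_{t\ge0}\Big|\|f_t-b_t\|^2-\|p_t-b_t\|^2\Big|\le\frac{\lambda U^2}6\le\frac\beta3 .
\end{equation}
By \eqref{square}, \eqref{regret}, and \eqref{swap} with $b_t=h_{t+1}$, we get $\sum_{t\le m}(R_t(f_{t-1})-R_t(g))\le\alpha\sqrt m+\beta/3$. \epf

\textbf{Error after the update.}
It remains to prove the last sentence of each theorem.

\medskip
\bpf Let $h_t'\in B$ be a target of $f_t$ at time $t$. Applying \eqref{square} to the pairs $(f_t,f_{t-1})$ and $(f_{t-1},g)$ gives
$$R_t(f_t)-R_t(g)\le\frac\lambda2\Big[\|f_t-h_t'\|^2-\|f_{t-1}-h_t'\|^2+\|f_{t-1}-h_t\|^2-\|g-h_t\|^2\Big].$$
Replace $f$ by $p$ in its three occurrences on the right. This changes nothing without truncation. With truncation it changes the sum over $t$ by at most $\beta$, by \eqref{swap}. Identity \eqref{id} at the point $h'_t$ shows that
$$\|p_t-h_t'\|^2-\|p_{t-1}-h_t'\|^2\le4U^2(a_t+a_t^2)-a_t\|p_{t-1}-h_t\|^2 .$$
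So the new bracket exceeds the $t$-th term of \eqref{main} by at most $4U^2(a_t+a_t^2)$. Moreover,
$$\sum_{t=1}^m(a_t+a_t^2)\le a(2\sqrt m-1)+a(1+\ln m)\le3a\sqrt m .$$
By Proposition \ref{p2}, the new right sides sum to at most $2\lambda U^2(3a+1/a-1)\sqrt m$, which is at most $\alpha\sqrt m$ since $a<1$. \epf

\textbf{Comparison with the usual proof.}
The usual argument tracks the distance from $f_t$ to the batch minimizer. It must therefore place that minimizer in $B$, and \citet{AK13} do so by a different argument for each kind of loss.\footnote{Their bound $2C_y/\lambda$ for least squares can fail. For $\y=\R$, $K\equiv16$, $\lambda=48$ and $y_1=C_y=1$, the minimizer of $R_{reg}(\cdot,1)$ is the constant $1/4$, of norm $1/16>1/24$. The slip does not affect the truth of their theorems.} Here this step disappears. Inequality \eqref{square} is valid on all of $\h$, and the mean of points of $B$ is in $B$. The other estimates of their two propositions, on coefficients, iterates and local Lipschitz constants, reduce to the single fact that a point of $B$ has its targets in $B$. For Theorem \ref{t1} these are the savings, since the telescoping itself is the same as in the textbook proof.

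For Theorem \ref{t2} there is one more. Treating an erased term as a gradient error means dividing it by the learning rate and carrying it through a new telescoping sum. Here Proposition \ref{p2} is used unchanged, and all the erased terms together are a small multiple of the single point $p_k\in B$.

\section{Conclusion}

We derived the cumulative error bounds of ONORMA from a completed square and an inequality on running averages. Besides convexity, the only requirement on the loss is that points of $B$ have targets and that these lie in $B$. For least squares this holds as soon as $\kappa(\kappa U+C_y)\le\lambda U$, so the same proof gives both theorems for every $\lambda>\kappa^2$, with $U=\kappa C_y/(\lambda-\kappa^2)$. We have not treated the multiple kernel algorithm MONORMA of \citet{AK13}, for which they state no bound. There the norm changes at each step, and it would be interesting to find a substitute for Proposition \ref{p2}.

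\end{document}
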